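# Logarithmic-time Momentum under Sparse Gradients: Sharp Divergence Rates for Every Second-Moment Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferbach, Paquette, Gidel, Everett and Paquette showed that Adam with logarithmic-time momentum makes unbounded excursions as the probability $p$ of a nonzero gradient tends to zero, provided the schedule $\beta_2$ is monotone. Can a different schedule help, and does the loss diverge on any one problem?

We remove the monotonicity assumption and determine the size of the instability. For every momentum schedule with growing memory, the minimax displacement between gradients is exactly $p^{-1/2}$. We give a necessary and sufficient stability criterion for arbitrary pairs $(\beta_1,\beta_2)$, and the sharp rate and constant of the first excursion of ADana. On one fixed mixture-of-experts regression problem with Zipf exponent $\zeta>1$, we prove that the risk diverges almost surely for every $\beta_2$. After $n$ steps it is at least of order $n^{1/\zeta}$ for Adam and $n^{1/\zeta+2(1-\kappa)}$ for ADana. The first exponent is optimal, and so is the second when it exceeds one.

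## 1 Introduction

Logarithmic-time momentum, $1-\beta_1(t)\approx\delta/t$, lets an optimizer remember a fixed fraction of its history. Ferbach et al. [1] use it to build ADana and report large compute savings on language models. Their main theorem concerns a failure mode: a rarely updated parameter keeps moving long after its last gradient.

Suppose gradients arrive with probability $p$ per step, and let $Z_\ell$ be the sum of the updates between arrivals $\ell$ and $\ell+1$. Theorem L.1 of [1] states that, for Adam with $\delta>1$ and monotone $\beta_2$,
$$\limsup_{p\to0}\ \sup_{\ell\ge1,\ \epsilon>0}\mathbb E|Z_\ell|=\infty .$$
A companion result gives $\mathbb E|Z_\ell|\le Cp^{-1/2}$ for $\beta_2=\beta_1$, $\delta>2$ and independent gradients. The divergence theorem has no rate, and its oracle changes with $p$. The extension to ADana is asserted without proof.

We strengthen this theorem in three ways.

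1. **All schedules.** One explicit sequence decides stability for any pair $(\beta_1,\beta_2)$. It identifies the $\beta_2$ with the smallest first excursion and gives sharp asymptotics for Adam and ADana (Thm. 3.1, Cor. 3.2).
2. **The exact minimax value.** For every $p$, the best $\beta_2$ has worst-case displacement exactly $p^{-1/2}$ when $\epsilon=0$. We also find the exact dependence on $\epsilon$ (Thm. 3.3).
3. **Divergence on one problem.** On the mixture-of-experts model of [1] with infinitely many experts, the risk tends to infinity almost surely. We prove a polynomial lower bound for every $\beta_2$ and a corresponding upper bound for $\beta_2=\beta_1$ (Thm. 4.1).

**Related Work.** The sparse oracle, the variables $Z_\ell$ and the mixture-of-experts model are due to [1]. Everett and Paquette [2] analyze sparse updates for non-adaptive heavy ball with constant momentum. For constant $\beta_2$, Kar [3] finds biased fixed points for rare tokens, and Kim [4] shows that long second-moment memory slows progress. Reddi et al. [5] and Zhang et al. [6] give the classical divergence examples and convergence regions for Adam. Orvieto and Gower [7] advocate $\beta_1=\beta_2$ on empirical and statistical grounds.

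Our risk upper bound borrows several ideas. These are the online-learning view of Adam [8], the kinetic energy $m^2/\sqrt v$ [9], the separate treatment of unusually large gradients in scale-free learning [10], and Lenglart's stopping argument [11].

## 2 Set-up

**Optimizers.** A *schedule* is any deterministic sequence with $\beta(1)\in[0,1)$ and $\beta(t)\in(0,1)$ for $t\ge2$. Starting from $m_0=v_0=0$, we iterate, entrywise and with $0/0=0$,
$$
\begin{aligned}
m_t&=\beta_1(t)m_{t-1}+(1-\beta_1(t))g_t,& v_t&=\beta_2(t)v_{t-1}+(1-\beta_2(t))g_t^2,\\
Y_t&=\frac{\nu g_t+t^r m_t}{\sqrt{v_t}+\epsilon},& \theta_t&=\theta_{t-1}-\gamma Y_t .
\end{aligned}
$$
Here $\gamma>0$ and $\epsilon\ge0$. **Adam** is the case $\nu=r=0$. **ADana** is the case $\nu>0$, $r=1-\kappa\in(0,1)$. As in the theorem of [1], there is no weight decay.

We say that $\beta_1$ has *growing memory* if $\beta_1(t)\to1$ and $\sum_t(1-\beta_1(t))=\infty$. It is *log-time* if $1-\beta_1(t)=\delta/t+O(t^{-2})$ for some $\delta>0$. In our indexing, the default schedule of [1] is
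$$\beta^\delta(t)=\frac{t-1}{t-1+\delta}.$$

**Weights.** Write $m_t=\sum_{s\le t}w_{t,s}g_s$ and $v_t=\sum_{s\le t}u_{t,s}g_s^2$. Both families of weights are positive, with row sums at most one. We have
$$w_{t,s}=\frac{\lambda_s}{\Lambda_t},\qquad \Lambda_t=\prod_{j=2}^t\beta_1(j)^{-1},\qquad \lambda_s=(1-\beta_1(s))\Lambda_s .$$
For log-time $\beta_1$, taking logarithms gives $c_0>0$ such that
$$\Lambda_t\sim c_0t^\delta,\qquad \lambda_s\sim c_0\delta s^{\delta-1},\qquad w_{t,s}\asymp t^{-1}(s/t)^{\delta-1}.\tag{1}$$

**Sparse oracle.** Let $g_t=B_tX_t$, where $X_t=G(\theta_{t-1},\xi_t)$ is a stochastic gradient. The samples $\xi_t$ are i.i.d. The $B_t$ are i.i.d. Bernoulli$(p)$, with $p\in(0,1]$, and are independent of the samples. Put
$$N_t=\sum_{s\le t}B_s,\qquad T_\ell=\min\{t:N_t=\ell\},\qquad Z_\ell=\sum_{t:\,N_t=\ell}Y_t .$$
Statements about $Z_\ell$ refer to one coordinate. The oracle is *nondegenerate* if that coordinate of $G(\theta_0,\xi_1)$ is almost surely nonzero.

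## 3 Scheduling $\beta_2$ under Sparse Gradients

### 3.1 Arbitrary Schedules: A Criterion for Stability

Define
$$h_{t,s}=\nu\mathbf 1_{\{s=t\}}+t^rw_{t,s},\qquad K_t=\sum_{s\le t}\frac{h_{t,s}}{\sqrt{u_{t,s}}},\qquad \bar K=\sup_n\frac1n\sum_{t\le n}K_t .$$
The $s$-th term of $K_t$ is the size of the update at time $t$ if the only gradient so far arrived at time $s$.

**Theorem 3.1 (Stability criterion).** *Take any schedules $\beta_1,\beta_2$, a nondegenerate oracle, and $\epsilon=0$.*

*(a) $\mathbb E|Z_\ell|\le\mathbb EK_{T_\ell}$ for all $\ell\ge1$, with equality for $\ell=1$.*

*(b) The displacements are bounded on average, uniformly in $p$, if and only if $\bar K<\infty$. More precisely,*
$$\frac{\bar K}{e}\le\sup_p\mathbb E|Z_1|\le\sup_{p,L}\frac1L\sum_{\ell\le L}\mathbb E|Z_\ell|\le\bar K .$$

*(c) For Adam, $K_t\ge K_t^*:=\big(\sum_sw_{t,s}^{2/3}\big)^{3/2}$. Equality holds for all $t$ under the schedule*
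$$1-\beta_2^*(t)=w_{t,t}^{2/3}\Big/\sum_{s\le t}w_{t,s}^{2/3}.$$
*Thus $\beta_2^*$ minimizes $\mathbb E|Z_1|$ for all $p$ simultaneously.*

*The upper bounds in (a) and (b) hold for every oracle and every $\epsilon\ge0$.*

As $\epsilon\downarrow0$, $\mathbb E|Z_1|$ increases to its value at $\epsilon=0$. Our lower bounds therefore apply to the supremum over $\epsilon>0$ used in [1].

**Corollary 3.2 (Sharp instability).** *Take a nondegenerate oracle, and let $\epsilon=0$ in (a)–(c).*

*(a) If $\beta_1$ has growing memory, then $\lim_{p\to0}\inf_{\beta_2}\mathbb E|Z_1|=\infty$.*

*(b) If $\beta_1$ is log-time, then as $p\to0$,*
$$\inf_{\beta_2}\mathbb E|Z_1|\sim\Gamma\!\left(\tfrac32+r\right)\delta\left(\frac3{2\delta+1}\right)^{3/2}p^{-1/2-r}.$$
*The schedule $\beta_2^*$ attains this asymptotically, and $1-\beta_2^*(t)\sim(2\delta+1)/(3t)$.*

*(c) If $\beta_1$ is log-time, then for every $\eta>0$ there are $c,p_0>0$ such that $\mathbb P(|Z_1|\ge cp^{-1/2-r})\ge1-\eta$ for all $p\le p_0$ and all $\beta_2$.*

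*(d) For Adam, suppose $\sum_t(1-\beta_1(t))=\infty$, $\beta_1(t)\to b_1$ and $\beta_2(t)\to b_2>0$. Then $\sup_{p,\ell,\epsilon}\mathbb E|Z_\ell|<\infty$ if and only if $b_1^2<b_2<1$.*

In (a)–(c), $\beta_2$ may oscillate and may be tuned to $p$. Part (b) shows that ADana is more sensitive to sparsity than Adam: its exponent is $3/2-\kappa$.

### 3.2 Late Training: The Exact Minimax Value

We next consider every gap between arrivals. Let $\mathcal O_M$ be the class of unbiased gradient oracles with $\sup_\theta\mathbb E\|G(\theta,\xi)\|^2\le M$, as in [1].

**Theorem 3.3 (Minimax displacement).** *Run Adam with any $\beta_1$ of growing memory. For all $p\in(0,1]$, $\epsilon\ge0$ and $M>0$,*
$$\boxed{\ \min_{\beta_2}\ \sup_{G\in\mathcal O_M}\ \sup_{\ell\ge1}\ \mathbb E|Z_\ell|=\frac1{\sqrt p+\epsilon/\sqrt M}\ }$$
*The minimum is attained at $\beta_2=\beta_1$. The identity also holds with $\liminf_{\ell\to\infty}$ in place of $\sup_\ell$.*

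So the large displacements persist throughout training, and their worst-case size does not depend on how slowly the memory grows.

## 4 From Large Excursions to Divergence of the Risk

**The model.** Let $(\phi,y)\in\mathbb R^d\times\mathbb R$ be centered and jointly Gaussian, with $H=\mathbb E\phi\phi^\top\succ0$. Put
$$f(\theta)=\tfrac12\mathbb E(\langle\phi,\theta\rangle-y)^2,\qquad G(\theta,(\phi,y))=\phi\,(\langle\phi,\theta\rangle-y).$$
This includes power-law random features with a fixed feature matrix of full column rank.

At each step, one fresh sample is routed independently to expert $i\ge1$ with probability $p_i\propto i^{-\zeta}$, where $\zeta>1$. All other experts receive gradient zero. Every expert starts at the same $\theta_0$, with $f(\theta_0)>0$. The population risk is
$$\mathscr R_n=\sum_ip_if(\theta_n^{(i)}).$$
This is the MOE-PLRF model of [1] with infinitely many experts.

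**Theorem 4.1 (Almost sure divergence and its rate).**

*(a) Let $\beta_1$ be log-time. There are $c,n_0>0$ such that, for every $\beta_2$, every $n\ge n_0$ and every $0\le\epsilon\le n^{-1/2}$,*
$$\mathbb P\big(\mathscr R_n\ge c\,n^{1/\zeta+2r}\big)\ge1-2\exp(-c\,n^{1/\zeta}).$$
*Each coordinate of each expert may use its own $\beta_2$. For $\epsilon=0$,*
$$\boxed{\ \liminf_{n\to\infty}\ n^{-1/\zeta-2r}\,\mathscr R_n\ge c\quad\text{almost surely}\ }$$

*(b) Let $\epsilon=0$ and $\beta_1=\beta_2=\beta^\delta$, with $\delta\ge2^{1+r}-1$. Then for all $n\ge1$,*
$$\mathbb E\mathscr R_n\le C\big(n^{1/\zeta+2r}+\nu\,n\log 2n\big).$$

*The constants depend only on the problem and on $\beta_1,\gamma,\nu,r$.*

The default $\delta=8$ always satisfies the condition in (b). For such $\beta_1=\beta^\delta$ and $\epsilon=0$, we obtain
$$\inf_{\beta_2}\mathbb E\mathscr R_n\asymp\begin{cases}n^{1/\zeta}&\text{for Adam},\\ n^{1/\zeta+2(1-\kappa)}&\text{for ADana, if }1/\zeta+2(1-\kappa)>1.\end{cases}$$
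At the recommended $\kappa=0.85$, the last condition is $\zeta<10/7$.

**Intuition.** About $n^{1/\zeta}$ experts have $p_i\asymp1/n$. A constant fraction of them have seen exactly one gradient and have drifted a distance of order at least $n^{1/2+r}$. Each adds at least order $n^{2r}$ to the risk. The upper bound must also control frequent experts, where the feedback from iterates to gradients matters.

**Finitely many experts.** The probability bound in (a) holds, with the same proof, whenever there are at least $(4n)^{1/\zeta}$ experts. Infinitely many are needed for polynomial growth to continue forever under every $\beta_2$. Indeed, with finitely many, Prop. B.1 gives $\mathbb E\mathscr R_n=O(n^b)$ for every $b>0$ for Adam as in (b).

## 5 Hardening: Using the Observed Arrivals

Our lower bounds concern schedules fixed in advance. Dana-Star [1] instead estimates the arrival rate. It takes $\beta_1=\beta_2=\beta^\delta$, $\tau_0=0$, and
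$$\tau_t=\beta^\delta(t)\tau_{t-1}+(1-\beta^\delta(t))\frac{|g_t|}{|g_t|+\sqrt{v_t}+\epsilon},\qquad \tilde\tau_t=\max\Big\{\frac{\tau_t\wedge\frac12}{1-(\tau_t\wedge\frac12)},\frac1t\Big\},$$
$$Y_t=\sqrt{\tilde\tau_t}\ \frac{g_t+\big(1+\max\{(t-1)\tau_t,1\}\big)^r\,m_t}{\sqrt{v_t}+\epsilon}.$$
The evidence for this estimator in [1] is experimental. It does remove the dependence on $p$.

**Proposition 5.1.** *For $\delta\ge1$ and all $p$, $\epsilon$ and oracles, Dana-Star satisfies*
$$\mathbb E|Z_\ell|\le\sqrt{2\delta\ell}+\sqrt2\,\delta\,(2\delta\ell)^r .$$

**Conclusions & Limitations.** No preset second-moment schedule protects log-time momentum from Zipf-distributed sparsity. Our risk bounds assume a constant learning rate, batch size one and no weight decay. For ADana with $1/\zeta+2(1-\kappa)\le1$, we prove divergence but the two bounds do not match. For schedules without limits, the criterion in Thm. 3.1 concerns averages over $\ell$. Prop. 5.1 is uniform in $p$ but not in $\ell$, and it does not assert convergence of the risk.

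## Appendix Overview

Appendix A proves the results of Sections 3 and 5. Appendix B proves Theorem 4.1. Constants $c,C>0$ may change from line to line.

## A Proofs for a Single Sparse Coordinate

Given $N_t=\ell$, the arrival times form a uniform $\ell$-subset of $\{1,\dots,t\}$. Hence, for $s\le t$,
$$\mathbb P(B_s=1,N_t=\ell)=\frac\ell t\,\mathbb P(N_t=\ell)=\mathbb P(T_\ell=t).\tag{2}$$
Put $\pi_t=\sum_sw_{t,s}B_s$. If $\beta_2=\beta_1$, Cauchy–Schwarz gives
$$m_t^2\le\pi_tv_t.\tag{3}$$
If $\beta_1$ has growing memory, then
$$W_t:=\sum_sw_{t,s}=1-\prod_{j\le t}\beta_1(j)\to1,\qquad \max_sw_{t,s}\to0.\tag{4}$$
The second limit holds because $w_{t,s}\le1-\beta_1(s)$, which is small for large $s$, and $w_{t,s}\to0$ for each fixed $s$.

Finally, suppose $\beta_1=\beta_2=\beta^\delta$ with $\delta\ge1$, and put $a_t=1-\beta^\delta(t)\in[1/t,\delta/t]$. Then $\lambda_1=1$ and $\lambda_{s+1}/\lambda_s=(s-1+\delta)/s\ge1$, so $w_{t,s}\le a_t$. Together with (3) and $v_t\ge a_tg_t^2$, this gives
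$$\pi_t\le\frac{\delta N_t}t,\qquad\frac{|m_t|}{\sqrt{v_t}}\le\sqrt{\pi_t}\le1,\qquad\frac{|g_t|}{\sqrt{v_t}}\le B_t\sqrt t.\tag{5}$$

**Proof of Theorem 3.1.** (a) Since $v_t\ge u_{t,s}g_s^2$,
$$|Y_t|\le\sum_{s\le t}B_s\,h_{t,s}/\sqrt{u_{t,s}}.$$
Multiply by $\mathbf 1_{\{N_t=\ell\}}$, take expectations using (2), and sum over $t$. This proves the upper bound for every oracle and every $\epsilon$.

The iterate does not move before $T_1$, so nondegeneracy gives $X_{T_1}\ne0$ almost surely. If $\epsilon=0$ and $N_t=1$, the displayed inequality is an equality and $Y_t$ has the sign of $X_{T_1}$. This gives equality for $\ell=1$.

(b) Take $p=1/n$. Then $\mathbb P(T_1=t)\ge1/(en)$ for $t\le n$, which gives the first inequality. The second is trivial. For the third, the numbers
$$\omega_t=\frac1L\sum_{\ell\le L}\mathbb P(T_\ell=t)=\frac pL\,\mathbb P(N_{t-1}<L)$$
are nonincreasing and sum to one. Therefore
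$$\sum_t\omega_tK_t=\sum_n(\omega_n-\omega_{n+1})\sum_{t\le n}K_t\le\bar K\sum_nn(\omega_n-\omega_{n+1})=\bar K.$$

(c) Hölder's inequality gives
$$\sum_sw_{t,s}^{2/3}\le\Big(\sum_s\frac{w_{t,s}}{\sqrt{u_{t,s}}}\Big)^{2/3}\Big(\sum_su_{t,s}\Big)^{1/3}\le K_t^{2/3}.$$
Let $S_t=\sum_{s\le t}\lambda_s^{2/3}$. Then $\beta_2^*(t)=S_{t-1}/S_t$ is a schedule, and its weights are $u_{t,s}=\lambda_s^{2/3}/S_t$. They give $K_t=S_t^{3/2}/\Lambda_t=K_t^*$. ∎

**Proof of Corollary 3.2.** (a) By (4),
$$K_t\ge t^rK_t^*\ge W_t^{3/2}\big(\max_sw_{t,s}\big)^{-1/2}\to\infty.$$
This bound does not involve $\beta_2$. Since $T_1\to\infty$ in probability as $p\to0$, Theorem 3.1(a) gives the claim.

(b) By (1),
$$S_t\sim(c_0\delta)^{2/3}\frac3{2\delta+1}\,t^{(2\delta+1)/3}.$$
Hence $K_t^*\sim\delta(3/(2\delta+1))^{3/2}\sqrt t$ and $1-\beta_2^*(t)=\lambda_t^{2/3}/S_t\sim(2\delta+1)/(3t)$.

Every $\beta_2$ has $K_t\ge t^rK_t^*$. The schedule $\beta_2^*$ has $K_t=t^rK_t^*+O(\nu\sqrt t)\sim t^rK_t^*$, because $r>0$ whenever $\nu>0$. To conclude, use the moments of the geometric law: $\mathbb ET_1^{1/2+r}\sim\Gamma(3/2+r)p^{-1/2-r}$.

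(c) Let $U=\sum_{t:N_t=1}u_{t,T_1}$. By (2), $\mathbb EU\le1$, so $U\le2/\eta$ with probability at least $1-\eta/2$. Hölder's inequality gives
$$|Z_1|\ge U^{-1/2}\Big(\sum_{t:N_t=1}h_{t,T_1}^{2/3}\Big)^{3/2}.$$
The pair $(pT_1,p(T_2-T_1))$ converges in law to two independent exponentials. So there is $\rho>0$ such that, for small $p$, with probability at least $1-\eta/2$,
$$pT_1\ge\rho,\qquad p(T_2-T_1)\ge\rho,\qquad pT_2\le1/\rho.$$
On this event the sum has at least $\rho/p$ terms, and (1) gives $h_{t,T_1}\ge cp^{1-r}$ in each. On both events together, $|Z_1|\ge cp^{-1/2-r}$.

(d) For Adam and $t\ge2$,
$$K_t=\frac{\beta_1(t)}{\sqrt{\beta_2(t)}}K_{t-1}+\frac{1-\beta_1(t)}{\sqrt{1-\beta_2(t)}}.$$
If $b_1^2<b_2<1$, this recursion is eventually contracting with bounded forcing. Thus $K_t$ is bounded and Theorem 3.1(a) applies.

Otherwise $K_t\to\infty$, so $\bar K=\infty$. If $b_1=1$, this was shown in (a). If $b_1<1=b_2$, the forcing term diverges. If $b_2\le b_1^2<1$, unrolling the recursion and applying Fatou's lemma gives
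$$\liminf_tK_t\ge\frac{1-b_1}{\sqrt{1-b_2}}\sum_{j\ge0}\Big(\frac{b_1}{\sqrt{b_2}}\Big)^j=\infty.\qquad∎$$

**Proof of Theorem 3.3.** For a nonnegative process $(R_t)$, define
$$\mathbb E_\ell R=p\sum_t\mathbb E[\mathbf 1_{\{N_t=\ell\}}R_t].$$
Since $p\,\mathbb P(N_t=\ell)=\mathbb P(T_{\ell+1}=t+1)$, this is expectation under a probability measure on pairs of a time and an outcome. The time has the law of $T_{\ell+1}-1$.

The sample $\xi_s$ is independent of $\big(\theta_{s-1},(B_j)_{j\ge1}\big)$, so $\mathbb E[X_s^2\mid(B_j)_{j\ge1}]\le M$. By (2), for every $\beta_2$,
$$\mathbb E_\ell\pi\le p,\qquad\mathbb E_\ell v\le Mp.\tag{6}$$

*Upper bound.* Take $\beta_2=\beta_1$. By (3), $|Y_t|\le\Psi(\pi_t,v_t)$, where $\Psi(x,z)=\sqrt{xz}/(\sqrt z+\epsilon)$ for $\epsilon>0$ and $\Psi(x,z)=\sqrt x$ for $\epsilon=0$.

The function $\Psi$ is concave and nondecreasing in each variable. For $\epsilon>0$, this holds because $\Psi$ is the concave nondecreasing map $(a,b)\mapsto ab/(a+b)$ evaluated at the concave nondecreasing functions $\sqrt x$ and $\sqrt{xz}/\epsilon$. Jensen's inequality and (6) give
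$$\mathbb E|Z_\ell|\le p^{-1}\Psi(p,Mp)=\frac{\sqrt M}{\sqrt{Mp}+\epsilon}.$$

*Lower bound.* Take any $\beta_2$ and $G\equiv\sqrt M$, the gradient of a linear loss. Then $m_t=\sqrt M\pi_t\ge0$. Cauchy–Schwarz and (6) give
$$p\,\mathbb EZ_\ell=\mathbb E_\ell\frac{\sqrt M\pi}{\sqrt v+\epsilon}\ge\frac{\sqrt M(\mathbb E_\ell\sqrt\pi)^2}{\sqrt{Mp}+\epsilon}.$$
Under $\mathbb E_\ell$ we have $t\ge\ell$, and $\ell/t\to p$ in probability as $\ell\to\infty$. Given $t$, the variables $B_1,\dots,B_t$ have mean $\ell/t$ and nonpositive covariances. Thus $\pi_t$ has conditional mean $W_t\ell/t$ and conditional variance at most $\sum_sw_{t,s}^2\le\max_sw_{t,s}$.

By (4), $\pi\to p$ in probability. Since $\pi\le1$, we get $(\mathbb E_\ell\sqrt\pi)^2\to p$. Hence $\liminf_\ell\mathbb EZ_\ell\ge\sqrt M/(\sqrt{Mp}+\epsilon)$. ∎

**Proof of Proposition 5.1.** The quantity averaged in $\tau_t$ is at most $B_t$, so $\tau_t\le\pi_t$. On $\{N_t=\ell\}$, (5) gives $\tilde\tau_t\le2\delta\ell/t$ and $1+\max\{(t-1)\tau_t,1\}\le2\delta\ell$. Using (5) again,
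$$|Y_t|\le\sqrt{2\delta\ell}\,B_t+\sqrt2\,\delta(2\delta\ell)^r\,\frac\ell t.$$
Exactly one time with $N_t=\ell$ has $B_t=1$. By (2), $\sum_t(\ell/t)\mathbb P(N_t=\ell)=1$. Summing over $t$ proves the claim. ∎

## B Proofs for the Mixture of Experts

### B.1 The lower bound

We use the following facts from [12]. When balls are placed independently into bins, the indicators "ball $s$ lies in bin $j$" are negatively associated. Nondecreasing functions of disjoint subfamilies are again negatively associated. A sum of $k$ negatively associated $\{0,1\}$-valued variables deviates from its mean by $x$ or more, in a given direction, with probability at most $e^{-2x^2/k}$.

**Proof of Theorem 4.1(a).** Take $n$ large, and define the sets of integers
$$I=\Big\{i:\frac1{4n}\le p_i\le\frac1{2n}\Big\},\qquad J=(n/2,n]\cap\mathbb Z,\qquad J'=(n/4,n/2]\cap\mathbb Z.$$
Then $|I|\ge cn^{1/\zeta}$, $|J|\ge n/2$ and $|J'|\ge n/5$.

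*Many arrival times cause a large displacement.* Fix $i\in I$, and let $u_{t,s}$ be the second-moment weights of its first coordinate. For $s\in J'$ put $\bar u_s=|J|^{-1}\sum_{t\in J}u_{t,s}$. Since $\sum_{s\in J'}\bar u_s\le1$, the deterministic set
$$J_i'=\{s\in J':\bar u_s\le10/n\}$$
has at least $n/10$ elements.

The first coordinate $G_1(\theta_0,\xi)$ is a product of two Gaussians of positive variance. Choose $x_0>0$ with $\mathbb P(|G_1(\theta_0,\xi)|\ge x_0)\ge1/2$, and call such samples *strong*.

Let $\chi_i$ indicate that expert $i$ is visited exactly once up to time $n$, at a time $s\in J_i'$, by a strong sample. In that case all nonzero updates of its first coordinate have the same sign. By (1) and the convexity of $u\mapsto1/(\sqrt u+\epsilon/x_0)$,
$$|\theta^{(i)}_{n,1}-\theta_{0,1}|\ge\gamma\sum_{t\in J}\frac{t^rw_{t,s}}{\sqrt{u_{t,s}}+\epsilon/x_0}\ge\frac{cn^{r-1}|J|}{\sqrt{\bar u_s}+\epsilon/x_0}\ge cn^{r+1/2}.$$
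Since $H\succ0$, for large $n$ it follows that
$$p_if(\theta_n^{(i)})\ge cn^{2r}\chi_i.\tag{7}$$

*Many experts see such an arrival.* We have
$$\mathbb E\chi_i\ge|J_i'|\,\frac{p_i}2(1-p_i)^{n-1}\ge\frac1{160}.$$
Regard the first $n$ samples as balls. Give each $i\in I$ two bins, one for strong samples and one for the rest, and use one further bin for all other experts.

Let $A_i$ indicate that $i$ receives a strong sample at some time in $J_i'$. Let $A_i'$ indicate that $A_i=1$ and that $i$ is visited at least twice. Then $\chi_i=A_i-A_i'$. Both $A_i$ and $A_i'$ are nondecreasing functions of the indicators for the two bins of $i$. Hence each of the families $(A_i)_{i\in I}$ and $(A_i')_{i\in I}$ is negatively associated.

Apply the deviation bound to both families with $x=|I|/640$. With probability at least $1-2e^{-c|I|}$, we get $\sum_i\chi_i\ge|I|/320$. Summing (7) proves the probability bound. No constant depends on $\beta_2$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

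### B.2 The upper bound

Each expert on its own follows the sparse oracle of Section 2 with $p=p_i$.

**Proposition B.1.** *Under the assumptions of Theorem 4.1(b), consider one expert with arrival probability $p$, and put $F_t=pf(\theta_t)$. For every $b>0$, with constants independent of $p$ and $n$,*
$$\mathbb E\max_{t\le n}F_t\le C(p+p^2n^{2+2r})\qquad\text{if }pn\le2,\tag{8}$$
$$\mathbb EF_n\le C_b\big(n^{2r}(pn)^b+\nu\,pn\log2n\big)\qquad\text{if }pn\ge2.\tag{9}$$

**Proof.** Let $\mathcal F_t$ be generated by $(B_s,\xi_s)_{s\le t}$. Write, entrywise,
$$\hat m_t=\frac{m_t}{\sqrt{v_t}},\qquad\hat g_t=\frac{g_t}{\sqrt{v_t}},\qquad V_t=\Lambda_tv_t=\sum_{s\le t}\lambda_sg_s^2.$$
By (5), $\|\theta_t\|\le C(1+t)^2$ deterministically.

Represent the sample at time $t$ as a linear image of a standard Gaussian vector $z_t$. The residual at $\theta$ is then $\langle e_\theta,z_t\rangle$ for a vector with $\|e_\theta\|^2=2f(\theta)$. Hence
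$$\|X_t\|\le\Xi_t\sqrt{f(\theta_{t-1})},\qquad\Xi_t=C\|z_t\|^2.\tag{10}$$
In particular, the gradients have moments of all orders, each bounded by a polynomial in $t$.

*Step 1: Early times.* By (5),
$$\max_{t\le n}\|\theta_t-\theta_0\|\le\gamma\sqrt d\Big(n^r\sum_{t\le n}\sqrt{\pi_t}+\nu\sqrt n\,N_n\Big).$$
We have $\mathbb E\pi_t\le p$, and $\mathbb EN_n^2\le3pn$ when $pn\le2$. The right side therefore has second moment at most $Cpn^{2+2r}$. Since $f(\theta)\le C(1+\|\theta-\theta_0\|^2)$, this proves (8).

From now on $pn\ge2$. Choose $t_0=2^{k_0}\in[1/p,2/p)$, and set
$$g^*=\max_{s\le n+1}\|g_s\|,\qquad\Pi_k=\delta2^{-k}N_{2^{k+1}},\qquad P=t_0\Pi_{k_0}^{3/2}+\sum_{k_0\le k\le\log_2n}\Pi_k^{1/2}.$$
For $2^k\le t\le\min\{2^{k+1},n+1\}$, (5) gives
$$\pi_t\le\Pi_k,\qquad\sqrt{v_t}\le g^*\Pi_k^{1/2}.\tag{11}$$

*Step 2: A pathwise bound for the momentum term.* We claim that for all $n'\le n$,
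$$-\sum_{t=t_0}^{n'}t^r\langle g_{t+1},\hat m_t\rangle\le Cn^rg^*P.\tag{12}$$
It suffices to treat one coordinate. Put $\Phi_t=m_t^2/\sqrt{v_t}$, and abbreviate $g=g_{t+1}$, $a=a_{t+1}$ and $\beta=1-a\ge1/(1+\delta)$. Call $t+1$ a *jump* if $ag^2>\beta v_t$. We first show that
$$\frac{\Phi_{t+1}}{2a}-\frac{\beta\Phi_t}{2a}-g\hat m_t\ \le\ \sqrt\delta\,\frac{ag^2}{\sqrt{v_{t+1}}}+2\sqrt{\pi_t}\,|g|\,\mathbf 1_{\{t+1\text{ is a jump}\}}.\tag{13}$$
If $v_t=0$, then $m_t=0$ and (13) is immediate. Otherwise we use $\sqrt{v_{t+1}}\ge\beta\sqrt{v_t}$ in two ways.

If there is no jump, then
$$\frac{\Phi_{t+1}}{2a}\le\frac{(\beta m_t+ag)^2}{2a\beta\sqrt{v_t}}=\frac{\beta\Phi_t}{2a}+g\hat m_t+\frac{ag^2}{2\beta\sqrt{v_t}}.$$
Here $v_{t+1}\le2\beta v_t$, so $2\beta\sqrt{v_t}\ge\sqrt{2\beta v_{t+1}}\ge\sqrt{v_{t+1}/\delta}$, and (13) follows.

If there is a jump, then
$$\frac{\Phi_{t+1}}{2a}\le\frac{\beta^2m_t^2+2a\beta|m_tg|}{2a\beta\sqrt{v_t}}+\frac{ag^2}{2\sqrt{v_{t+1}}}=\frac{\beta\Phi_t}{2a}+|g\hat m_t|+\frac{ag^2}{2\sqrt{v_{t+1}}}.$$
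Now (13) follows from $|\hat m_t|\le\sqrt{\pi_t}$.

Let $e_t\ge0$ denote the right side of (13), and let $\mathcal E_t=t^{1+r}\Phi_t/(2\delta)$. Convexity and $\delta\ge2^{1+r}-1$ give $(1+1/t)^{1+r}\le1+\delta/t$. Since $\beta/a=t/\delta$ and $1/a=(t+\delta)/\delta$, multiplying (13) by $t^r$ yields, for $t\le n$,
$$-t^rg_{t+1}\hat m_t\le\mathcal E_t-\mathcal E_{t+1}+n^re_t.$$
By (3) and (11), $\mathcal E_{t_0}\le n^rt_0\Pi_{k_0}^{3/2}g^*$. To obtain (12), it remains to bound the sum of $e_t$ over each block $\{t\le n:2^k\le t<2^{k+1}\}$ by $Cg^*\Pi_k^{1/2}$.

For the first term of $e_t$,
$$\frac{ag^2}{\sqrt{v_{t+1}}}=\frac{v_{t+1}-\beta v_t}{\sqrt{v_{t+1}}}\le2\big(\sqrt{v_{t+1}}-\sqrt{\beta v_t}\big)\le2\big(\sqrt{v_{t+1}}-\sqrt{v_t}+a\sqrt{v_t}\big).$$
The $a_{t+1}$ sum to at most $\delta$ over a block. By telescoping and (11), these terms sum to at most $2(1+\delta)g^*\Pi_k^{1/2}$.

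For the second term, a jump at $s$ means $\lambda_sg_s^2>V_{s-1}$. Hence $2V_{s-1}<V_s<2\lambda_sg_s^2$. If $s_1<\dots<s_L$ are the jumps arising from the block, then
$$\lambda_{s_j}g_{s_j}^2\le V_{s_j}\le2^{j-L}V_{s_L}\le2^{j-L+1}\lambda_{s_L}(g^*)^2.$$
By (1), $\lambda_{s_L}/\lambda_{s_j}\le C$. Summing a geometric series gives $\sum_j|g_{s_j}|\le Cg^*$. With (11), this proves (12).

*Step 3: The gradient term of ADana.* We claim that
$$\mathbb E[\langle\nabla f(\theta_{t-1}),\hat g_t\rangle\mid\mathcal F_{t-1}]\ge0,\qquad\mathbb E\sum_{t\le n}\|\hat g_t\|^2\le Cn\log2n.\tag{14}$$
Condition on $\mathcal F_{t-1}$ and fix a coordinate $j$. Then $\hat g_{t,j}=B_t\psi(X_{t,j})$, where
$$\psi(x)=\frac{x}{\sqrt{(1-a_t)v_{t-1,j}+a_tx^2}}$$
is odd, bounded and nondecreasing.

The variable $X_{t,j}$ is a product of two centered jointly Gaussian variables. It therefore has the law of $\mu_+Q_1-\mu_-Q_2$, where $Q_1,Q_2$ are independent squared standard Gaussians, $\mu_\pm\ge0$, and $\mu_+-\mu_-=\partial_jf(\theta_{t-1})$. If $\mu_+\ge\mu_-$, this is at least the symmetric variable $\mu_-(Q_1-Q_2)$, so $\psi(X_{t,j})$ has nonnegative mean. In the other case the mean is nonpositive by the same argument. This proves the first claim.

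For the second, $\hat g_t^2=a_t^{-1}(V_t-V_{t-1})/V_t$ in each coordinate. The sum vanishes if $T_1>n$. Otherwise,
$$\sum_{t\le n}\hat g_t^2\le n\big(1+\log(V_n/V_{T_1})\big).$$
We have $\mathbb E\log^+V_n\le\log(1+\mathbb EV_n)\le C\log2n$. Also $V_{T_1}\ge X_{T_1}^2$. The law of $X_{T_1}$ does not depend on $p$, and it is that of a product of two Gaussians of positive variance. Thus $\mathbb E\big|\log X_{T_1}^2\big|\le C$, which proves (14).

*Step 4: Closing the estimate.* Put $\theta'=\theta_{t-1}-\gamma\nu\hat g_t$, so that $\theta_t=\theta'-\gamma t^r\hat m_t$. Smoothness for the first move and convexity for the second give
$$f(\theta_t)-f(\theta_{t-1})\le-\gamma\nu\langle\nabla f(\theta_{t-1}),\hat g_t\rangle+\tfrac12\gamma^2\nu^2\|H\|\,\|\hat g_t\|^2-\gamma t^r\langle\nabla f(\theta_t),\hat m_t\rangle.$$
For any stopping time $\sigma\le n$,
$$F_\sigma\le\max_{t<t_0}F_t+\sum_{t=t_0}^\sigma(F_t-F_{t-1}).$$
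Take expectations, using $\{t\le\sigma\}\in\mathcal F_{t-1}$ and $p\nabla f(\theta_t)=\mathbb E[g_{t+1}\mid\mathcal F_t]$. By (8) at time $t_0$, (12) and (14),
$$\mathbb EF_\sigma\le D:=C\big(n^{2r}+\nu\,pn\log2n+n^r\,\mathbb E[g^*P]\big)<\infty.\tag{15}$$

Let $F^*=\max_{t\le n}F_t$. Stopping when $F_t$ first exceeds $x$, or at time $n$, gives $\mathbb P(F^*>x)\le D/x$. Integrating, $\mathbb E(F^*)^{3/4}\le4D^{3/4}$.

By (10), $g^*\le\Xi^*\sqrt{F^*/p}$, where $\Xi^*=\max_{s\le n+1}B_s\Xi_s$. For $q\ge6$ we have $\mathbb E(\Xi^*)^q\le(n+1)p\,\mathbb E\Xi_1^q$, so
$$\|\Xi^*\|_{L^6}\le C_q(pn)^{1/q}.$$
The binomial moment bound $\|N_j\|_{L^9}\le Cpj$, valid for $pj\ge1$, gives $\|\Pi_k\|_{L^9}\le Cp$ for $k\ge k_0$. Hence
$$\|P\|_{L^6}\le C\sqrt p\,\log(2pn).$$
Hölder's inequality with exponents $3/2,6,6$, and $q$ large, now gives
$$\mathbb E[g^*P]\le p^{-1/2}\big(\mathbb E(F^*)^{3/4}\big)^{2/3}\|\Xi^*\|_{L^6}\|P\|_{L^6}\le C_b\sqrt D\,(pn)^{b/2}.$$
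Substituting into (15),
$$D\le C(n^{2r}+\nu\,pn\log2n)+\tfrac12D+C_bn^{2r}(pn)^b.$$
Since $D$ is finite, we may subtract $D/2$. Taking $\sigma=n$ proves (9). ∎

**Proof of Theorem 4.1(b).** Take $b=1/(2\zeta)$. Since $p_i\asymp i^{-\zeta}$,
$$\sum_{i:\,p_in\le2}p_i^2\le Cn^{1/\zeta-2},\qquad\sum_{i:\,p_in>2}(p_in)^b\le Cn^{1/\zeta}.$$
Sum (8) over the first group of experts and (9) over the second. Using $\sum_ip_i=1$, we obtain
$$\mathbb E\mathscr R_n\le C\big(n^{1/\zeta+2r}+\nu\,n\log2n\big).\qquad∎$$
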